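# Unconditional Universality of Spiked Tensor Models at and below the Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the asymmetric rank-one spiked tensor of order $d\ge3$, Xiang and Zhang extended the Gaussian formulas for the contraction spectrum, the singular value and the alignments to noise with four moments. They assume that an informative, spectrally separated stationary point exists and has deterministic limits. We remove these assumptions for every signal strength above the threshold $\beta_s$ at which the formulas become defined, and we lower the moment condition.

The spectral law holds under finite variance alone, simultaneously in all contraction directions. For arbitrary spikes, a nondegenerate local maximizer with the Gaussian limits exists when the noise tail is $o(y^{-4})$, and at order three this condition cannot be weakened. For delocalized spikes, an exact stationary point with these limits exists when the noise has a moment of order larger than $\alpha_d=(d+\sqrt{d^2-2d+2})/(d-1)$. Here $\alpha_3\approx2.62$, and $\alpha_d\to2$ as $d\to\infty$. In this last regime the large noise entries are not a small perturbation of the Hessian, and we treat them by a topological degree argument.

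## 1 Introduction

The spiked tensor model [18] is a standard test case for recovering low-rank structure from multiway data. Its sharp asymptotics were first computed for Gaussian noise [11, 14, 21]. We ask how much of that description survives when the noise has few moments.

Fix $d\ge3$. For each large $N$, let $n_1+\dots+n_d=N$, with $n_i/N\to c_i\in(0,1)$. We observe
$$T=\beta\,x^1\otimes\cdots\otimes x^d+N^{-1/2}W. \tag{1.1}$$
The $x^i\in\mathbb R^{n_i}$ are deterministic unit vectors and $\beta$ is fixed. The entries of $W$ are independent copies of a variable $\xi$ whose law does not depend on $N$. Throughout, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.

Least-squares fitting of a rank-one tensor, which is maximum likelihood for Gaussian noise, amounts to maximizing $T(u)=\langle T,u^1\otimes\cdots\otimes u^d\rangle$ over $\mathcal S=\prod_i\mathbb S^{n_i-1}$. A point $u\in\mathcal S$ is *stationary* if
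$$T(u^{-i})=T(u)\,u^i,\qquad i\in[d], \tag{1.2}$$
where $T(u^{-i})$ is the contraction along all modes other than $i$. Its singular value is $T(u)$, and its alignments are $m_i(u)=\langle x^i,u^i\rangle$.

Xiang and Zhang [23, Theorems 5.2 and 5.3] give the limits of these quantities, and of the spectrum of an associated matrix, when $\mathbb E\xi^4<\infty$. Their Assumptions 1 and 2 postulate a stationary point that is correlated with the spike, is spectrally separated, and has deterministic limits. They construct a correlated stationary point for $d=3$ and $\beta\ge CN^{1/4}$. This does not cover any fixed $\beta$, which is the regime of the limit formulas.

### 1.1 Main Contributions

Section 2.2 recalls the Gaussian spectral law $\nu$, the threshold $\beta_s$, and the limits $\lambda$ and $q_i$. We call a sequence of points *informative* if $T(u)\to\lambda$ and $m_i(u)\to q_i$ for all $i$, in probability. The spike is *delocalized* if $\max_i\|x^i\|_\infty\le N^{-1/2+o(1)}$.

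We first show that finite variance gives the spectral law $\nu$ uniformly over $\mathcal S$ (Theorem 4.1). No property of the selected point is needed. We then prove that, for **every** $\beta>\beta_s$, the following points exist with probability tending to one.

| Noise | Spike | Informative point obtained | Theorem |
|---|---|---|---|
| tail $o(y^{-4})$ | arbitrary | local maximizer with a spectral gap | 4.2(a) |
| a moment of order $>2d/(d-1)$ | delocalized | local maximizer with a spectral gap | 4.3(b) |
| a moment of order $>\alpha_d$ | delocalized | exact solution of (1.2) | 4.3(a) |
| finite variance | arbitrary | solution of (1.2) up to $o(1)$ | 4.2(c) |

The first row contains every noise law allowed in [23], and turns the branch assumptions of that paper into a conclusion. The third row reaches noise with an infinite third moment, for every $d\ge3$.

### 1.2 Related work

The contraction method is due to Goulart, Couillet and Comon [11]. The asymmetric formulas are due to Seddik, Guillaud and Couillet [21], again under a branch assumption. A later paper of Xiang and Zhang [24] constructs a stationary point near the spike at every order, under four moments and for $\beta\gg N^{(d-2)/4}$. Contractions of non-Gaussian tensors in deterministic directions are studied in [2, 17], and estimation under heavy tails at growing signal strength in [3].

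For symmetric Gaussian tensors, the local maximum near the spike is analyzed in [5, 14]. Huang and Sellke [13] prove that Gaussian multi-species spherical models in a strong external field have only a bounded number of critical points, all well conditioned. Our Gaussian step uses the same ingredients: the Kac–Rice formula, a closed form for the log-determinant, and the following of a critical point as the signal decreases.

Sawhney and Sellke [20] prove universality of the *global* maximum under $2d$ moments, with extensions to tensor PCA and multi-species models; see also [15]. For power-law tails of index below $2d$, the largest noise entry already makes the global maximum diverge, so that theory does not reach our setting. We adapt their decomposition of the sphere to handle truncated noise.

We also borrow the concentration argument of Guionnet and Zeitouni [12], the covering by coordinate boxes of Rebrova and Tikhomirov [19], the light/heavy splitting of Friedman, Kahn and Szemerédi [10], and the leave-one-out method (see, for example, [9]).

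### 1.3 Organization

Section 2 fixes notation and tools. Section 3 constructs the branch for Gaussian and truncated noise. Section 4 states the main theorems, Section 5 outlines their proofs, and Section 6 lists what remains open. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Notions

We identify $u=(u^1,\dots,u^d)$ with a vector of $\mathbb R^N$, with coordinates $u_j$, and likewise for $x$. A multi-index $I$ is a set of $d$ coordinates, one from each mode. We write $x^\otimes=x^1\otimes\cdots\otimes x^d$ and $\|T\|=\max_{\mathcal S}|T(u)|$. The tensor $G$ has independent standard Gaussian entries.

"W.h.p." means with probability tending to one. A relation between random quantities that contains $o(1)$ holds w.h.p. for some deterministic null sequence, uniformly in its free variables. Constants $c,C>0$ do not depend on $N$.

### 2.2 Tensor contraction operator and limiting quantities

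Let $\Phi(T,u)$ be the Euclidean Hessian of $u\mapsto T(u)$. Its diagonal blocks vanish, and its $(i,k)$ block is the contraction of $T$ along all modes except $i$ and $k$.

We use the following result [21, Theorem 6]. For deterministic $u\in\mathcal S$, the empirical spectral measure of $N^{-1/2}\Phi(G,u)$ converges almost surely to a probability measure $\nu$. Its Stieltjes transform is $g=\sum_ig_i$, where $g_i$ is the limit of $N^{-1}$ times the trace of the $i$th diagonal block of the resolvent, and
$$g_i(z)^2-(g(z)+z)g_i(z)-c_i=0. \tag{2.1}$$

For $s>0$, let $\gamma_i(s)$ be the positive root of $\gamma_i(s+\gamma_i)=c_i$, and put
$$Q_i(s)=\sqrt{\frac{s}{s+\gamma_i}},\quad \Lambda(s)=s+\sum_i\gamma_i,\quad \Theta(s)=\frac{s}{\prod_iQ_i},\quad D(s)=\sum_i\frac{\gamma_i}{s+2\gamma_i}.$$
Since $\gamma_i'=-\gamma_i/(s+2\gamma_i)$, we have $\Lambda'=1-D$ and $(\log\Theta)'=(1-D)/s$. The function $D$ decreases strictly from $d/2$ to $0$. Let $D(s_*)=1$. Both $\Lambda$ and $\Theta$ are minimal at $s_*$, and increase to infinity on $(s_*,\infty)$. Set
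$$\lambda_+=\Lambda(s_*),\qquad \beta_s=\Theta(s_*).$$
For $\beta>\beta_s$, let $s_\beta>s_*$ solve $\Theta(s_\beta)=\beta$, and define
$$\lambda=\Lambda(s_\beta),\qquad q_i=Q_i(s_\beta). \tag{2.2}$$

**Lemma 2.1.** *The support of $\nu$ is a compact subset of $(-\infty,\lambda_+]$, and $g_i(\Lambda(s))=-\gamma_i(s)$ for $s>s_*$.*

*Proof.* See Appendix A.1. ∎

Thus $q_i=\sqrt{1-g_i(\lambda)^2/c_i}$ and $\lambda+g(\lambda)=\beta\prod_iq_i$. These are the formulas of [21, 23]. They have a solution $\lambda>\lambda_+$ exactly when $\beta>\beta_s$.

### 2.3 Probabilistic tools

Besides Hoeffding's inequality, symmetrization and the contraction principle [16], we use the following facts.

**(T1) Gaussian comparison** [1]. If centered Gaussian processes satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$, then $\mathbb E\sup(Y+f)\le\mathbb E\sup(Y'+f)$ for bounded deterministic $f$. We combine this with the inequality, valid for unit vectors,
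$$\Big\|\bigotimes_iu^i-\bigotimes_iw^i\Big\|_F^2\le\sum_i\|u^i-w^i\|^2. \tag{2.3}$$
In particular, $\mathbb E\|G\|\le\sqrt{dN}$.

**(T2) Concentration** [7]. A convex $L$-Lipschitz function of independent variables bounded by $M$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/(LM)^2}$. For standard Gaussian variables this holds with $M=1$ and without convexity.

**(T3) Lindeberg replacement** [8]. If $X$ and $X'$ have independent entries with matching first two moments, then
$$|\mathbb EF(X)-\mathbb EF(X')|\le\sum_I(\mathbb E|X_I|^3+\mathbb E|X_I'|^3)\sup|\partial_I^3F|.$$

**(T4) Bernstein bounds** [7]. Let the $Z_k$ be independent, with $|Z_k|\le M$. With probability at least $1-2e^{-t}$,
$$\Big|\sum(Z_k-\mathbb EZ_k)\Big|\le C\Big(t\sum\mathbb EZ_k^2\Big)^{1/2}+CMt.$$
If $Z_k\ge0$, then $\sum Z_k\le2\sum\mathbb EZ_k+Mt$ with probability at least $1-e^{-t}$.

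**(T5) Hoffmann-Jørgensen's inequality** [16, Proposition 6.7]. A sum $Z$ of independent symmetric vectors $Z_k$ satisfies
$$\mathbb P(\|Z\|>3t)\le4\mathbb P(\|Z\|>t)^2+\mathbb P(\max_k\|Z_k\|>t).$$

**(T6) Seginer's theorem** [22]. For a rectangular matrix with i.i.d. centered entries, the expected operator norm is at most a universal constant times the expected largest Euclidean norm of a row or column.

### 2.4 Spectral norm control

**Lemma 2.2.** *Let $X$ have independent centered entries with $\mathbb EX_I^2\le\sigma^2$ and $|X_I|\le M$, where $\sigma$ and $M$ may depend on $N$. W.h.p.:*

*(a) $\|X\|\le(\log N)^C(\sigma\sqrt N+M)$;*

*(b) $\|\Phi(X,u)\|\le(\log N)^C(\sigma\sqrt N+MN^{-(d-2)/2})$ for all $u$ with $\|u\|_\infty\le N^{-1/2}$.*

*Proof.* See Appendix A.2. Sharper forms of (a) are known [6]. ∎

## 3 Regular informative stationary branches

Fix $\beta>\beta_s$.

**Definition 1.** A stationary point $u$ is *$\kappa$-regular* if
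$$\langle v,\Phi(T,u)v\rangle\le(T(u)-\kappa)\|v\|^2\quad\text{whenever }v^i\perp u^i\text{ for all }i.$$
It is *regular* if this holds with some $\kappa>0$ independent of $N$.

A regular informative point is a strict local maximizer. The span of the blocks $u^i$ is invariant under $\Phi(T,u)$, with eigenvalues $(d-1)T(u)$ and $-T(u)$. Each off-diagonal block has norm $T(u)$, so $\|\Phi(T,u)\|=(d-1)T(u)$. The spectrum therefore lies in a fixed compact set that excludes $\lambda$. These are the properties assumed in [23].

It is convenient to work on the convex set $\mathcal B=\{u:\|u^i\|\le2\text{ for all }i\}$. For constants $A_0,\delta_0>0$, define
$$H_T(u)=T(u)-\sum_i\varphi(\|u^i\|)-A_0\sum_i\big(|m_i(u)-q_i|-\delta_0\big)_+, \tag{3.1}$$
where $\varphi(r)=\lambda(r-1)+A_0(r-1)^2$. A point is *on target* if $\|u^i\|=1+o(1)$ and $m_i(u)=q_i+o(1)$ for all $i$.

**Lemma 3.1.** *Let $T$ be any sequence of tensors, and let $u$ be an on-target critical point of $H_T$. Then $\hat u=(u^i/\|u^i\|)_i$ is an informative stationary point. If $\nabla^2H_T(u)\preceq-\kappa$, then $\hat u$ is regular.*

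**Definition 2.** A sequence of random tensors $T$ *has a well* if w.h.p. $\|T\|\le C$ and there is an on-target point $u_\circ$ with
$$H_T(u_\circ)\ge\lambda-o(1),\qquad H_T(u)\le\lambda-c\|u-u_\circ\|^2+o(1)\quad(u\in\mathcal B). \tag{3.2}$$

This property is preserved when we add a tensor of norm $o(1)$.

**Lemma 3.2.** *If $T$ has a well, there are $\kappa,r_0>0$ such that w.h.p. $-C\preceq\nabla^2H_T\preceq-\kappa$ on the ball of radius $r_0$ about $u_\circ$. The maximizer of $H_T$ on $\mathcal B$ is unique, critical, and within $o(1)$ of $u_\circ$.*

Both lemmas are proved in Appendix B.1.

**Proposition 3.3 (Gaussian noise).** *For suitable $A_0$ and $\delta_0$, the tensor $\beta x^\otimes+N^{-1/2}G$ has a well.*

*Proof.* See Appendix B.2. ∎

We fix these constants from now on, and put $M_0=N^{1/100}$.

**Proposition 3.4 (Truncated noise).** *Let $X$ have i.i.d. centered entries, with a law that may depend on $N$, such that $\mathbb EX_I^2\to1$ and $|X_I|\le CM_0$. Then $T_0=\beta x^\otimes+N^{-1/2}X$ has a well. If the spike is delocalized, then for each fixed $\zeta>0$,*
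$$\max\{H_{T_0}(u):u\in\mathcal B,\ \|u\|_\infty\le N^{-1/2+\zeta}\}=\lambda+o(1). \tag{3.3}$$

*Proof.* See Appendix B.3. ∎

## 4 Universality for tensors of arbitrary order

### 4.1 The limiting spectral measure in all directions

**Theorem 4.1.** *Assume only $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. For every $\beta\ge0$ and every bounded continuous $f$, almost surely*
$$\sup_{u\in\mathcal S}\Big|\frac1N\operatorname{Tr}f(\Phi(T,u))-\int f\,d\nu\Big|\longrightarrow0.$$

*Proof.* See Appendix C. ∎

### 4.2 Asymptotic singular value and alignments

**Theorem 4.2 (Arbitrary spikes).** *Let $\beta>\beta_s$.*

*(a) Suppose that*
$$y^4\,\mathbb P(|\xi|>y)\to0\qquad(y\to\infty), \tag{4.1}$$
*as is the case when $\mathbb E\xi^4<\infty$. Then w.h.p. $T$ has a regular stationary point $u$ with*
$$T(u)=\lambda+o(1),\qquad\langle x^i,u^i\rangle=q_i+o(1)\quad(i\in[d]). \tag{4.2}$$

*(b) Conversely, let $d=3$ and let $x^3$ be a coordinate vector. If w.h.p. $T$ has a local maximizer on $\mathcal S$ satisfying (4.2), then (4.1) holds.*

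*(c) Under finite variance alone, w.h.p. some $u\in\mathcal S$ satisfies (4.2) and $\|T(u^{-i})-\lambda u^i\|=o(1)$ for all $i$.*

*Proof.* See Appendix D. ∎

**Theorem 4.3 (Delocalized spikes).** *Let $\beta>\beta_s$, let the spike be delocalized, and suppose that $\mathbb E|\xi|^\alpha<\infty$ for some*
$$\alpha>\alpha_d=\frac{d+\sqrt{d^2-2d+2}}{d-1}.$$

*(a) W.h.p. $T$ has an exact stationary point satisfying (4.2).*

*(b) If $\alpha>2d/(d-1)$, this point can be chosen regular.*

*Proof.* See Appendix E. ∎

### 4.3 Cubic third-order tensors

For $d=3$ and $c_i=1/3$, we have $\beta_s=2/\sqrt3$, and (2.2) becomes
$$q_i^2=\frac12\Big(1+\sqrt{1-\frac4{3\beta^2}}\Big),\qquad\lambda=\beta q_1^3+\sqrt{3(1-q_1^2)}.$$
Since $\alpha_3=(3+\sqrt5)/2<3$, Theorem 4.3(a) covers, for instance, normalized Student noise with three degrees of freedom.

## 5 Proof Sketch for Main Theorems

**The well.** For Gaussian noise, the Kac–Rice formula shows that a stationary point whose alignments and value are near $(q,\lambda)$ must be regular and informative. We can therefore follow the unique such point from large $\beta$ down to any $\beta>\beta_s$. The resulting estimate (3.2) is encoded by two maxima, one over points and one over pairs of points. Both are universal for truncated noise.

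**Theorem 4.1.** Bounded noise gives concentration at speed $N^2$, which permits a union bound over $\mathcal S$. For the remainder, we cover $\mathcal S$ by $e^{CN}$ boxes. On each box the contraction has small normalized Frobenius norm once a small fraction of its rows is deleted.

**Theorem 4.2.** We add the large entries last, at independent random positions. They are a small perturbation on a ball of radius slightly larger than $N^{-1/2}$, and they move the maximizer by less than that radius.

**Theorem 4.3.** An entry of size $N^{(d-1)/2}$ changes the Hessian by order one even at a delocalized point, so concavity can fail. We freeze the coordinates touched by such entries and maximize over the others in a small box. A leave-one-out bound, uniform in the frozen values, shows that the box constraints are inactive. The equations for the frozen coordinates then have Brouwer degree equal to a power of $1-2^{d-1}$, so they have a solution.

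## 6 Concluding Remarks

The branch postulated in [23] exists for all $\beta>\beta_s$ under the noise assumptions of that paper. For delocalized spikes, its limits persist under much heavier tails.

Our existence statements hold with probability tending to one, and we do not claim almost sure versions. They do not address global optimality, efficient computation, or $\beta\le\beta_s$. For $\alpha\le2d/(d-1)$, we do not claim that the point of Theorem 4.3 is a local maximizer. The exponent $\alpha_d$ comes from the uniform bound (E.4), and we have no matching obstruction. Whether finite variance suffices for exact stationarity with a delocalized spike remains open.

# APPENDIX

## A Proofs of Section 2

### A.1 An edge bound and the proof of Lemma 2.1

Let $G_0$ be the symmetric matrix with zero diagonal blocks of sizes $n_i-1$ and independent $\mathcal N(0,1/N)$ entries above them. It has the law of $N^{-1/2}\Phi(G,u)$ compressed to the tangent space of $\mathcal S$ at $u$. By interlacing, its limiting spectral measure is $\nu$. Also, $\|G_0\|\le C$ with probability at least $1-e^{-cN}$.

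**Lemma A.1.** *Let $w_i$ be a unit vector in block $i$, let $p_i\ge0$, and put $P=\sum_{i\ne k}\sqrt{p_ip_k}\,w_iw_k^\top$. Suppose that $s>0$ satisfies $\sum_ip_i/(s+\gamma_i(s)+p_i)\le1$. Then, for every $\varepsilon>0$ and large $N$,*
$$\mathbb P\big(\lambda_{\max}(G_0+P)>\Lambda(s)+\varepsilon\big)\le e^{-cN}.$$

*Proof.* Fix $r_i\ge0$ with $\sum r_i^2=1$, and consider vectors $v$ with $\|v^i\|=r_i$. Put $a_i=\langle w_i,v\rangle$. By (2.3), the increments of $\langle v,G_0v\rangle$ are dominated by those of
$$2N^{-1/2}\sum_i\sqrt{1-r_i^2}\,\langle \mathsf g^i,v^i\rangle,$$
where the $\mathsf g^i$ are independent standard Gaussian vectors. Up to an error of mean $o(1)$ that does not depend on $v$, this is at most
$$\sum_i2\sqrt{c_i(1-r_i^2)(r_i^2-a_i^2)}\le\sum_i\big[(s+\gamma_i)(r_i^2-a_i^2)+\gamma_i(1-r_i^2)\big]=\Lambda(s)-\sum_i(s+\gamma_i)a_i^2.$$
By Cauchy–Schwarz and the hypothesis,
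$$\langle v,Pv\rangle=\Big(\sum_i\sqrt{p_i}a_i\Big)^2-\sum_ip_ia_i^2\le\sum_i(s+\gamma_i)a_i^2.$$
So (T1) bounds the expected supremum, for fixed $r$, by $\Lambda(s)+o(1)$. Apply (T2) and take a finite net of values of $r$. ∎

Taking $p=0$ and $s=s_*$ gives the support bound in Lemma 2.1. Each $g_i$ is the Stieltjes transform of a positive measure dominated by $\nu$, so it is negative and analytic on $(\lambda_+,\infty)$. For large real $z$, put $s=z+g(z)$. Then (2.1) gives $g_i(z)=-\gamma_i(s)$, and hence $z=\Lambda(s)$. The identity extends to all $s>s_*$ by analyticity. ∎

### A.2 Proof of Lemma 2.2

Multiply the entries by independent random signs. It suffices to prove the bounds for this tensor with failure probability $O(N^{-d})$. Indeed, $\|X\|_F\le MN^{d/2}$ then gives them in expectation, and symmetrization and Markov's inequality transfer them to $X$.

Call a unit vector *flat* if its nonzero coordinates have equal modulus. Let $u_1^*\ge u_2^*\ge\cdots$ be the ordered moduli of the coordinates of a unit vector. That vector is a combination of flat vectors with coefficients $\sqrt k(u_k^*-u_{k+1}^*)$, whose sum is at most $\sum_ku_k^*/\sqrt k\le C\sqrt{\log N}$. So we may test on flat vectors.

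**(a)** By (T4), every fiber of $X$ has squared norm at most $\Delta=C(N\sigma^2+M^2\log N)$. Consider a tuple $u$ of flat vectors whose largest support has size $a$. Summing first along that mode gives $\sum_IX_I^2\prod_{j\in I}u_j^2\le\Delta/a$. There are at most $(3N)^{da}$ such tuples. Hoeffding's inequality for the signs gives $|X(u)|\le C\sqrt{\Delta\log N}$ for all of them and all $a$.

**(b)** Consider the $(1,2)$ block, and put $R=N^{d-2}$. By multilinearity, we must bound signed sums of the entries of $X$ over $S_1\times S_2\times[n_3]\times\cdots\times[n_d]$, divided by $\sqrt{aa'R}$. Here $a=|S_1|$ and $a'=|S_2|$, and by symmetry we may assume $a\le a'$. There are at most $3^N$ such sums.

Put $y^2=\sigma^2aR$. By (T4) with $t=Ca'\log N$, simultaneously for all $S_1,S_2$, the entries in this product set satisfy
$$\sum X_I^2\mathbf 1_{|X_I|\le y}\le Caa'R\sigma^2\log N,\qquad\#\{I:|X_I|>y\}\le Ca'\log N.$$
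Applying (T4) to each slice of $X$ also gives $\sum X_I^2\le Ca(NR\sigma^2+M^2\log N)$.

By Hoeffding's inequality and the first bound, the entries with $|X_I|\le y$ contribute at most $C\sigma\sqrt{N\log N}$ after normalization. By Cauchy–Schwarz and the other two bounds, the remaining entries contribute at most $C\log N\,(\sigma\sqrt N+M/\sqrt R)$. ∎

## B Proofs of Section 3

### B.1 Proofs of Lemmas 3.1 and 3.2

The last term of (3.1) vanishes on a ball of fixed radius about any on-target point.

For Lemma 3.1, put $r_i=\|u^i\|$. Criticality reads $T(u^{-i})=\varphi'(r_i)\hat u^i$. Thus $\hat u$ is stationary, and $T(\hat u)=\varphi'(r_i)/\prod_{k\ne i}r_k\to\lambda$. If $w^i\perp u^i$ and $v^i=r_iw^i$, then $\varphi'(r_i)r_i=T(u)$ gives
$$\langle v,\nabla^2H_T(u)v\rangle=\Big(\prod_ir_i\Big)\big[\langle w,\Phi(T,\hat u)w\rangle-T(\hat u)\|w\|^2\big].$$
This proves regularity.

For Lemma 3.2, the bound $\|T\|\le C$ controls the first three derivatives of $H_T$ on a fixed ball about $u_\circ$. For a unit vector $v$, apply (3.2) at $u_\circ\pm rv$. Taylor's formula gives
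$$r^2\langle v,\nabla^2H_T(u_\circ)v\rangle\le-2cr^2+Cr^3+o(1).$$
A small fixed $r$ gives the Hessian bound at $u_\circ$, and the bound on the third derivative extends it to a ball. By (3.2), every maximizer is within $o(1)$ of $u_\circ$. It is therefore interior, and it is unique by concavity. ∎

### B.2 Proof of Proposition 3.3

In this subsection $W=G$. The *data* of $u\in\mathcal S$ are $(m(u),T(u))$. Put
$$t_i(m)=\sqrt{c_i(1-m_i^2)},\qquad\chi(m)=\beta\prod_im_i,\qquad\Psi(m)=\chi(m)+\sum_it_i(m).$$
For $y>\lambda_+$, let $s(y)>s_*$ solve $\Lambda(s(y))=y$.

Call a compact set $\mathcal K\subset(0,1]^d\times(\lambda_+,\infty)$ *admissible* if the vectors $t(m)$ and $\gamma(s(y))$, for $(m,y)\in\mathcal K$, all lie in one convex subset of
$$\mathcal R=\Big\{t\in[0,\infty)^d:\sum_i\frac{t_i^2}{c_i+t_i^2}<1\Big\}.$$
We have $t(Q(s))=\gamma(s)$, and the sum above equals $D(s)$ at this point. Hence small closed neighborhoods of $(q,\lambda)$ are admissible.

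**Step 1: Rigidity.** *If $\mathcal K$ is admissible, then w.h.p. every stationary point with data in $\mathcal K$ has data $(q,\lambda)+o(1)$ and is $\kappa$-regular. The constant $\kappa$ is uniform for $\beta$ in compact subsets of $(\beta_s,\infty)$.*

Fix $u$ with alignments $m$, and put $p_i=\chi(1-m_i^2)/m_i^2$. Rotating each $u^i$ to a coordinate vector shows that the following three objects are independent:

- the value $y=T(u)$, with law $\mathcal N(\chi,1/N)$;
- the spherical gradient, which is Gaussian with covariance $N^{-1}\mathrm{Id}$ and a mean of squared norm $\chi\sum_ip_i$;
- the tangent compression of $\Phi(T,u)$, which has the law of $G_0+P$ in Lemma A.1.

The spherical Hessian is $G_0+P-y$.

Let $L(y)=\int\log(y-z)\,\nu(dz)$. Uniformly on $\mathcal K$,
$$\mathbb E\det(G_0+P-y)^2\le e^{2NL(y)+o(N)}. \tag{B.1}$$
To see this, bound $\log|z-y|$ by $f(z)=\log\max(|z-y|,\varepsilon)$, with $\varepsilon<\min_{\mathcal K}(y-\lambda_+)$. The variable $\operatorname{Tr}f(G_0+P)$ has mean $NL(y)+o(N)$. It is an $O(1)$-Lipschitz function of standard Gaussian variables, so (T2) gives (B.1).

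The Kac–Rice formula [4, Chapter 6] expresses the expected number of stationary points with a given property as an integral over $\mathcal S$. The integrand is the density of the gradient at zero, times the conditional expectation of $|\det\mathrm{Hess}|$ restricted to that property. In mode $i$, the volume element is $|\mathbb S^{n_i-2}|(1-m_i^2)^{(n_i-3)/2}dm_i$. By Stirling's formula, the expected number of stationary points with data in a compact set $\mathcal K'\subset\mathcal K$ is at most $\exp(N\max_{\mathcal K'}\Sigma+o(N))$, where
$$\Sigma(m,y)=\frac12+\sum_ic_i\log\frac{t_i}{c_i}-\frac12\Big[(y-\chi)^2+\chi\sum_ip_i\Big]+L(y).$$
We set $\Sigma=-\infty$ when some $m_i=1$. Small neighborhoods of that set contribute at an arbitrarily negative exponential rate.

Define
$$\ell_y(t)=y\sum_it_i-\sum_{i<k}t_it_k-\sum_ic_i\log\frac{t_i}{c_i}-1.$$
Its Hessian is $\operatorname{diag}(1+c_i/t_i^2)-\mathbf 1\mathbf 1^\top$, which is positive definite in the interior of $\mathcal R$. Its gradient vanishes at $\gamma(s(y))$. Moreover, $\ell_y(\gamma(s(y)))=L(y)$. Indeed, by Lemma 2.1 both sides have derivative $\sum_i\gamma_i(s(y))$, and both equal $\log y+o(1)$ as $y\to\infty$.

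The arithmetic–geometric mean inequality gives $\chi p_i\ge2\chi t_i-c_i+t_i^2$. Substituting and completing the square, we obtain
$$\Sigma(m,y)\le\ell_y(\gamma(s(y)))-\ell_y(t(m))-\tfrac12(y-\Psi(m))^2\le0\quad\text{on }\mathcal K.$$
If $\Sigma=0$, then $t(m)=\gamma(s(y))$ and $y=\Psi(m)$. These give $m=Q(s(y))$ and $\chi=s(y)$. Hence $\Theta(s(y))=\beta$, and $(m,y)=(q,\lambda)$. By Markov's inequality, w.h.p. no stationary point has data in $\mathcal K$ outside a given neighborhood of $(q,\lambda)$.

At $m=q$ we have $p_i=\gamma_i(s_\beta)$. Since $D(s_\beta)<1$, Lemma A.1 applies with some $s\in(s_*,s_\beta)$. Put $\kappa=(\lambda-\Lambda(s))/2$; this choice can be made locally uniformly in $\beta$. For data near $(q,\lambda)$, the Hessian fails to be $\preceq-\kappa$ with probability at most $e^{-cN}$. By Cauchy–Schwarz, (B.1) and $\Sigma\le0$, the expected number of such irregular stationary points is exponentially small.

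**Step 2: Existence and uniqueness.** Let $\beta_1>\beta$ be a large constant. On the set $\{u\in\mathcal S:\min_im_i(u)\ge1/2\}$, consider the map whose $i$th component is the normalization of
$$x^i+\frac{G(u^{-i})}{\beta_1\sqrt N\prod_{k\ne i}m_k(u)}.$$
When $\|G\|\le C\sqrt N$, this map is $O(1/\beta_1)$-Lipschitz, and its image lies within $O(1/\beta_1)$ of $x$. It therefore has a unique fixed point. At signal strength $\beta_1$, this is the only stationary point of positive value in that set. Its data lie in $\{m_i\ge1-C/\beta_1^2,\ |y-\beta_1|\le C\}$. This set is admissible, because $t(m)$ and $\gamma(s(y))$ are $O(1/\beta_1)$ on it.

For $\beta'\in[\beta,\beta_1]$, let $\mathcal K(\beta')$ be the cube of half-width $\delta$ about $(q(\beta'),\lambda(\beta'))$. For small $\delta$, all these cubes are admissible. Let $\mathcal N(\beta')$ count the stationary points of $\beta'x^\otimes+N^{-1/2}G$ with data in $\mathcal K(\beta')$. The preceding paragraph and Step 1 give $\mathcal N(\beta_1)=1$ w.h.p.

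All these tensors have bounded norm. In normal coordinates about a $\kappa$-regular point, the objective is therefore $\kappa/2$-strongly concave on a ball of fixed radius $r_0$. This ball contains no other stationary point. If $\beta'$ is changed to a nearby $\beta''$, the maximizer on the ball remains interior and moves by at most $C|\beta'-\beta''|$.

By Step 1, there is thus a fixed step size below which $\mathcal N(\beta')\le\mathcal N(\beta'')$ w.h.p. By symmetry, equality holds. Finitely many steps give $\mathcal N(\beta)=1$ w.h.p. Call this point $u_\circ$. By Step 1, the conclusion persists if $\delta$ is decreased.

**Step 3: Quadratic growth on a cap.** Apply (T1) and (2.3) on each set $\{u:m(u)=m\}$, and then use (T2) and a finite net of values of $m$. This gives
$$T(u)\le\Psi(m(u))+o(1)\qquad(u\in\mathcal S).$$
Direct computation gives $\Psi(q)=\lambda$ and $\nabla\Psi(q)=0$. With $s=s_\beta$, the second derivative of $\Psi$ at $q$ in the direction $(q_iz_i)_i$ is
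$$s\Big[\Big(\sum_iz_i\Big)^2-\sum_i\frac{s+2\gamma_i}{\gamma_i}z_i^2\Big].$$
This form is negative definite because $D(s)<1$. Decrease $\delta$ so that $q$ is the only maximizer of $\Psi$ on $\{\|m-q\|_\infty\le\delta\}$. Choose $0<\varepsilon<\min(\delta,\kappa r_0^2/8)$ such that $\Psi\le\lambda-2\varepsilon$ on the boundary of this cube.

Let $\mathcal C=\{u\in\mathcal S:\|m(u)-q\|_\infty\le\delta\}$ and $U=\{u\in\mathcal C:T(u)>\lambda-\varepsilon\}$. W.h.p. the closure of $U$ avoids the boundary of $\mathcal C$. Each component of $U$ then contains a local maximizer with data in $\mathcal K(\beta)$. By Step 2, $U$ is connected.

On the geodesic ball of radius $r_0$ about $u_\circ$, we have $T(u)\le T(u_\circ)-\frac\kappa4\operatorname{dist}(u,u_\circ)^2$. So $U$ misses the boundary of this ball, and hence lies inside it. Since $T\le\lambda-\varepsilon$ on $\mathcal C\setminus U$, we conclude that
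$$T(u)\le\lambda-c\|u-u_\circ\|^2+o(1)\qquad(u\in\mathcal C). \tag{B.2}$$

**Step 4: Extension to $\mathcal B$.** Take $\delta_0=\delta/2$, so that $H_T(u_\circ)=\lambda+o(1)$. For $u\in\mathcal B$, write $r_i=\|u^i\|$. The quantity $T(u)-\lambda\sum_i(r_i-1)$ is bounded independently of $A_0$. So, for large $A_0$, the inequality $H_T(u)\ge0$ forces $r_i\ge1/2$ and $\hat u\in\mathcal C$.

For such $u$, combine (B.2) with $T(u)=T(\hat u)\prod_ir_i$ and $\prod_ir_i\le1+\sum_i(r_i-1)+C\sum_i(r_i-1)^2$. This gives
$$H_T(u)\le\lambda-c2^{-d}\|\hat u-u_\circ\|^2-(A_0-C\lambda)\sum_i(r_i-1)^2+o(1),$$
which implies (3.2) for large $A_0$. Where $H_T(u)<0$, (3.2) holds with a small $c$, because $\lambda>0$ and $\mathcal B$ has bounded diameter. ∎

### B.3 Proof of Proposition 3.4

The next lemma adapts the method of [20].

**Lemma B.1.** *Let $X$ be as in Proposition 3.4, with variance exactly one, and let $k\in\{1,2\}$. Let $f(u_1,\dots,u_k)$ be a fixed continuous function of the real numbers $\langle x^i,u_l^i\rangle$ and $\langle u_l^i,u_{l'}^i\rangle$. Put*
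$$Z(X)=\max_{u_1,\dots,u_k\in\mathcal B}\Big[N^{-1/2}\sum_lX(u_l)+f(u_1,\dots,u_k)\Big].$$
*Then $Z(X)=\mathbb EZ(G)+o(1)$. For a delocalized spike, this remains true if the maximum defining $Z(X)$ is restricted to $\|u_l\|_\infty\le N^{-1/2+\zeta}$, for any fixed $\zeta\in(0,1/20]$.*

*Proof.* Take $\zeta=1/20$ for the first assertion. Put $b=N^{-1/2+\zeta}$ and $b'=N^{-1/2+\zeta/2}$.

**Step 1: Fixing the large coordinates.** A *pattern* $\pi$ consists of:

- a set $S$ of at most $CN^{1-\zeta}$ coordinates, containing $\{j:|x_j|>b'\}$;
- vectors $a_1,\dots,a_k\in\mathcal B\cap N^{-2d}\mathbb Z^N$ supported on $S$.

There are $\exp(O(N^{1-\zeta}\log N))$ patterns. Let $Z_\pi$ be the maximum restricted to $u_l=a_l+v_l$, where $v_l$ vanishes on $S$ and $\|v_l\|_\infty\le b$. Rounding the coordinates in $S$ toward zero shows that $Z=\max_\pi Z_\pi+o(1)$.

By (T2), each $Z_\pi$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2N^{1-1/50})$. Hence $Z=\max_\pi\mathbb EZ_\pi+o(1)$, for both $X$ and $G$. It remains to compare the means, uniformly in $\pi$.

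**Step 2: Entries with at least two indices outside $S$.** Restrict the $v_l$ to the same grid, which has $e^{O(N\log N)}$ points. Replace the maximum by $\tau^{-1}\log\sum\exp(\tau\,\cdot)$, with $\tau=N\log^2N$. Both changes cost $o(1)$.

The third derivative in $X_I$ is at most $C\tau^2N^{-3/2}\prod_{j\in I}w_j^3$, where $w_j=\sum_l|a_{l,j}|$ on $S$ and $w_j=b$ off $S$. We have $\sum_{j\in S}w_j^3\le C$ and $\sum_{j\notin S}w_j^3\le Nb^3\le1$. By (T3), replacing these entries by Gaussians changes the mean by at most
$$CM_0\tau^2N^{-3/2}(Nb^3)^2=CN^{-1/2+6\zeta+1/100}\log^4N=o(1).$$

**Step 3: The remaining entries.** The entries with all indices in $S$ contribute $N^{-1/2}\sum_lX(a_l)$, which has mean square $O(1/N)$. Those with one index outside $S$ contribute $\sum_{i,l}\langle h_l^i,v_l^i\rangle$, where $h_l^i$ is the restriction of $N^{-1/2}X(a_l^{-i})$ to $S^c$.

Let $A_i$ be the matrix with columns $x^i|_{S^c},h_1^i,\dots,h_k^i$. Its rows are independent, and it is independent of the Gaussian entries from Step 2. By the inequalities of Hoeffding and Chebyshev, w.h.p. its entries are at most $b'$ in modulus and $A_i^\top A_i=\mathbb EA_i^\top A_i+o(1)$. The mean $\mathbb EA_i^\top A_i$ is bounded, and is the same for $X$ and $G$. Condition on such matrices $A_i$. Exceptional events contribute $o(1)$ to the means below, since the maxima have bounded second moments.

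Let $\mathcal V(A)$ be the conditional mean of the maximum *without* the constraints $\|v_l\|_\infty\le b$. It is uniformly continuous in the $A_i$ on bounded sets. The Gaussian part is invariant under rotations of the coordinates outside $S$ in each mode. By polar decomposition, $\mathcal V$ is therefore a uniformly continuous function of the matrices $A_i^\top A_i$. So it takes the same value for $X$ and $G$, up to $o(1)$.

It remains to show that the constraints cost $o(1)$. Delete from each $A_i$ the singular components with singular value below $1/\log N$. This changes the objective by $o(1)$ uniformly. The new range has an orthonormal basis with entries $O(b'\log N)$.

The law of the new objective is invariant under rotations that fix these ranges pointwise. We may thus choose a maximizer, using extra randomness if necessary, whose components orthogonal to the ranges have rotation-invariant laws. W.h.p. their entries are at most $N^{-1/2}\log N$. Since $b'\log N=o(b)$, this maximizer satisfies the constraints w.h.p. The first assertion follows.

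For a delocalized spike, apply Steps 2 and 3 and (T2) to the single pattern $S=\varnothing$. In that case $\mathcal V=\mathbb EZ(G)$. ∎

We now prove the proposition. Taking $k=1$ and $f=0$ gives $\|X\|\le C\sqrt N$ w.h.p. in the unit-variance case. Rescaling to unit variance thus changes $T_0$ by $o(1)$ in norm, so we may assume unit variance.

Let $J(u)=\sum_i[(\|u^i\|-1)^2+(m_i(u)-q_i)^2]$, and let $c$ be the constant in (3.2) for Gaussian noise. We have $J(u)\le2\|u-u_\circ\|^2+o(1)$. So, for Gaussian noise,
$$\max_{\mathcal B}H=\lambda+o(1),\qquad\max_{u,u'\in\mathcal B}\Big[H(u)+H(u')+\frac c4\big(\|u-u'\|^2+J(u)\big)\Big]=2\lambda+o(1).$$
By (T2) and Lemma B.1, both relations hold for $H_{T_0}$. In the second one, let $u$ be a maximizer of $H_{T_0}$. Taking $u'=u$ shows that $u$ is on target. Taking arbitrary $u'$ gives (3.2). Finally, (3.3) follows from the last assertion of Lemma B.1. ∎

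## C Proof of Theorem 4.1

Since $\nu$ is a probability measure, it suffices to treat $f\in C_c^\infty$. The spike changes $\Phi$ by rank at most $d$, so we may take $\beta=0$.

Given $\varepsilon>0$, truncate at a large fixed level, center and rescale. This gives $W=X+V$, where $X$ has bounded i.i.d. entries of mean zero and variance one, and $V$ has i.i.d. centered entries of variance at most $\varepsilon^2$. Put $F(X,u)=N^{-1}\operatorname{Tr}f(N^{-1/2}\Phi(X,u))$.

**Step 1: The bounded part.** The derivative $A_I$ of $N^{-1/2}\Phi(X,u)$ in $X_I$ has rank at most $d$, and
$$\|A_I\|\le N^{-1/2}\sum_{j\ne j'\in I}\ \prod_{l\in I\setminus\{j,j'\}}|u_l|.$$
Fourier inversion and Duhamel's formula give $|\partial_I^3F|\le CN^{-1}\|A_I\|^3$. The sum over $I$ is $O(N^{-1/2})$. By (T3) and rotation invariance of $G$, we get $\mathbb EF(X,u)\to\int f\,d\nu$ uniformly in $u$.

The function $f$ is a difference of two convex Lipschitz functions. Hence $F(\cdot,u)$ is a difference of two convex $O(1/N)$-Lipschitz functions, and (T2) gives deviation probabilities $Ce^{-ct^2N^2}$. Take a union bound over an $N^{-d}$-net of $\mathcal S$, which has $e^{O(N\log N)}$ points. This proves almost sure uniform convergence of $F(X,u)$.

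**Step 2: Reduction to row norms.** Let $e_j$ be a coordinate vector. Adding $e_ja^\top+ae_j^\top$ to a symmetric matrix changes $\operatorname{Tr}f$ by at most $C\min(1,\|a\|)$, by interlacing and the nuclear norm bound. So $|F(W,u)-F(X,u)|$ is at most a constant times a sum, over pairs of modes, of terms of the form
$$\psi(V,u)=\frac1N\sum_{j\le n_1}\min(1,\rho_j(u)),\qquad\rho_j(u)=N^{-1/2}\|V(e_j,\cdot,u^3,\dots,u^d)\|.$$
By the Borel–Cantelli lemma, it suffices to prove the following. For each $\delta>0$, if $\varepsilon$ is small enough, then
$$\mathbb P\big(\sup_u\psi(V,u)>C\delta\big)\le4e^{-N}, \tag{C.1}$$
with $C$ depending only on $d$.

The function $\psi$ is subadditive in $V$. An independent copy $V'$ satisfies $\mathbb E\psi(V',u)\le\varepsilon$ for each fixed $u$. Hence, for $\varepsilon\le\delta/2$,
$$\mathbb P\big(\sup_u\psi(V,u)>t+\delta\big)\le2\,\mathbb P\big(\sup_u\psi(V-V',u)>t\big).$$
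So we may assume that $V$ has symmetric entries of variance at most $2\varepsilon^2$, and prove (C.1) with $2e^{-N}$.

**Step 3: Covering by boxes.** Given $u$, put $\omega_l=N^{-1/2}\lceil\sqrt N|u_l|\rceil$ for the coordinates of modes $3,\dots,d$. Then $\|\omega^i\|\le2$. The vector $\sqrt N\omega$ has nonnegative integer entries with sum at most $2dN$, so there are at most $e^{CN}$ choices of $\omega$.

For each choice, put
$$D_j^2=N^{-1}\sum_{l\le n_2}\sum_JV_{jlJ}^2\prod_{l'\in J}\omega_{l'}^2,$$
where $J$ ranges over the indices of the last $d-2$ modes. The $D_j$ are independent, and $\mathbb ED_j^2\le C\varepsilon^2$. Call $j$ *good* if $D_j\le\delta$. The probability that more than $\delta N$ rows are not good is at most $2^N(C\varepsilon^2/\delta^2)^{\delta N}$. For small $\varepsilon$, the union over $\omega$ has probability at most $e^{-N}$.

Condition on the moduli of the entries. At a vertex $z$ of the box $\prod_l[-\omega_l,\omega_l]$, the ratio $\rho_j(z)^2/D_j^2$ is a convex combination of squares of Rademacher sums of variance one. For good $j$, this gives $\mathbb E\exp(\rho_j(z)^2/4\delta^2)\le\sqrt2$.

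The rows are independent, and each box has at most $2^N$ vertices. So, with probability at least $1-e^{-N}$,
$$\sum_{j\text{ good}}\rho_j(z)^2\le C\delta^2N$$
at every vertex of every box. The left side is convex in each mode separately, so the bound holds throughout the box. By Cauchy–Schwarz, $\psi(V,u)\le\delta+\sqrt C\delta$ for all $u$. This proves (C.1). ∎

## D Proof of Theorem 4.2

### D.1 A coupling

Let $M\ge M_0$ and $p=\mathbb P(|\xi|>M)$. Take three independent objects:

- a tensor $W'$ with i.i.d. entries distributed as $\xi$ given $|\xi|\le M$;
- a tensor $W''$ with i.i.d. entries distributed as $\xi$ given $|\xi|>M$ (not needed if $p=0$);
- a set $\mathcal E$ containing each multi-index independently with probability $p$.

We realize $W$ as $W''$ on $\mathcal E$ and as $W'$ elsewhere. Write
$$W_I'=\mu+X_I+X_I',\qquad\mu=-\frac{\mathbb E[\xi;|\xi|>M]}{1-p}, \tag{D.1}$$
where $X_I$ is the centered version of $W_I'\mathbf 1_{|W_I'|\le M_0}$. Proposition 3.4 applies to $X$. The entries of $X'$ are centered, are bounded by $2M$, and have variance at most $2\mathbb E[\xi^2;|\xi|>M_0]$.

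Put
$$T_1=\mathbb E[T\mid W']=\beta x^\otimes+(1-p)N^{-1/2}(X+X'),\qquad Y=W-\mathbb E[W\mid W'].$$
Then $T=T_1+N^{-1/2}Y$. Given $W'$, the entries of $Y$ are the centered versions of the independent variables $\mathbf 1_{I\in\mathcal E}(W_I''-W_I')$. Moreover, $|W_I''-W_I'|\le2|W_I''|$. By symmetrization and contraction, every seminorm determined by $W'$ satisfies
$$\mathbb E[\|Y\|\mid W']\le4\,\mathbb E[\|V\|\mid W']. \tag{D.2}$$
Here $V$ is independent of $W'$, and its entries are i.i.d. copies of $\xi\mathbf 1_{|\xi|>M}$ with independent random signs. Let $\sigma^2=\mathbb EV_I^2$.

### D.2 Part (a)

Take $\eta=1/(10d)$, $M=N^{1/2-\eta}$ and $r=N^{-1/2+2\eta}$. By (4.1), $\sigma\le C/M=o(r)$. Also, $\mathbb P(|V_I|>t)\le\varepsilon_Nt^{-4}$ for all $t>0$, where $\varepsilon_N\to0$.

Lemma 2.2(a) gives $\|X'\|=o(\sqrt N)$, so $T_1$ has a well. Let $u_1$ be the maximizer of $H_{T_1}$, and condition on $W'$. By (D.2), the gradient of $N^{-1/2}Y$ at $u_1$ has expected norm $O(\sigma)=o(r)$.

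For $2\le k\le d$, contract $V$ with $u_1$ in any $d-k$ modes. Unfold the result into a matrix $V_k$ with at most $N$ rows and $N^{k-1}$ columns. Its entries are i.i.d. sums $\sum_Ja_JV_J$ with $\sum_Ja_J^2\le C$. By (T5) and Chebyshev's inequality, a row or column of length $n$ has norm above $3t$ with probability at most $C(n^2\sigma^4+n\varepsilon_N)t^{-4}$. A union bound and (T6) give
$$\mathbb E\|V_k\|\le C\big(\sigma N^{(2k-1)/4}+\varepsilon_N^{1/4}N^{k/4}\big).$$

Expand $\Phi(Y,u_1+v)$ by multilinearity and use (D.2). We obtain
$$\mathbb E\sup_{\|v\|\le r}\frac{\|\Phi(Y,u_1+v)\|}{\sqrt N}\le C\sum_{k=2}^d\Big(N^{-1/4+(2k-3)\eta}+\varepsilon_N^{1/4}N^{(k-2)(2\eta-1/4)}\Big)\to0.$$
By Lemma 3.2, w.h.p. $H_T$ is $\kappa/2$-strongly concave on the ball of radius $r$ about $u_1$, and its gradient at the center is $o(r)$. Its maximizer on this ball is therefore interior. Lemma 3.1 completes the proof. ∎

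### D.3 Part (b)

Say $x^3=e_1$. At a local maximizer with $T(u)>0$, the pair $(u^1,u^2)$ is a singular pair of $T(\cdot,\cdot,u^3)$. The second-order condition makes it a top singular pair. Hence every entry of this matrix is at most $\lambda+o(1)$ in modulus.

Choose $(j,k)$ to maximize $|W_{jk1}|$. This choice is independent of the entries with third index $l>1$. By the law of large numbers, $\sum_{l>1}W_{jkl}^2\le N$ w.h.p. Therefore
$$\lambda+o(1)\ge|T(e_j,e_k,u^3)|\ge(q_3-o(1))N^{-1/2}|W_{jk1}|-\beta-1.$$
Thus $\max_{j,k}|W_{jk1}|\le C\sqrt N$ w.h.p., which forces $n_1n_2\,\mathbb P(|\xi|>C\sqrt N)\to0$. By monotonicity of the tail, (4.1) follows. ∎

### D.4 Part (c)

Take $M=M_0$, so that $X'=0$ and $\sigma\to0$. By Proposition 3.4 and Lemmas 3.1 and 3.2, $T_1$ has an informative stationary point $u$ that is determined by $W'$. By (D.2), $N^{-1/2}\mathbb E\|Y(u^{-i})\|\le4\sigma\to0$. ∎

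## E Proof of Theorem 4.3

### E.1 Parameters and large entries

Put $\theta=(d-1)(\alpha-2)/2$. The hypothesis $\alpha>\alpha_d$ implies $\alpha>2$ and
$$\theta>1-1/\alpha. \tag{E.1}$$
Choose $\eta>0$ small, and then $\zeta>0$ much smaller. Set
$$M=N^{(d-1)/2-\eta},\qquad K=N^{1/\alpha},\qquad b_0=N^{-1/2+\zeta},\qquad b=N^{-1/2+2\zeta}.$$

Use the coupling of Appendix D.1 at level $M$. By (E.1),
$$\mathbb E|\mathcal E|\le CN^dM^{-\alpha}=CN^{1-\theta+\alpha\eta}=o(K).$$
The expected number of pairs in $\mathcal E$ that share a coordinate is $O(K^2/N)=o(1)$. So we may condition on a set $\mathcal E$ of at most $K$ pairwise disjoint multi-indices. Let $S$ be their union.

Put $T'=\beta x^\otimes+N^{-1/2}W'$ and $H'=H_{T'}$. Then
$$H_T(u)=H'(u)+\sum_{I\in\mathcal E}L_I\prod_{j\in I}u_j,\qquad L_I=N^{-1/2}(W_I''-W_I'). \tag{E.2}$$
The argument below works for arbitrary real values of the $L_I$.

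### E.2 Maximizing with frozen coordinates

Let $T_0=\beta x^\otimes+N^{-1/2}X$. It has a well, with center $u_\circ$. Let $\mathcal D=\mathcal B\cap[-b,b]^N$. By (D.1) and Lemma 2.2(b),
$$\sup_{u\in\mathcal D}\|\Phi(T'-T_0,u)\|\le N^{2\zeta d}(\log N)^C\big(M_0^{1-\alpha/2}+N^{-\eta}\big)+C|\mu|N^{(d-1)/2}=o(1).$$
Here we used $|\mu|\le CM^{1-\alpha}$. By Euler's identity for homogeneous polynomials, also $H'=H_{T_0}+o(1)$ on $\mathcal D$. After adjusting constants, Lemma 3.2 gives $-C\preceq\nabla^2H'\preceq-\kappa$ on the convex set $\{u\in\mathcal D:\|u-u_\circ\|\le r_0\}$.

Take any set $S'$ of at most $dK+1$ coordinates and any $z\in[-b,b]^{S'}$. Consider the maximum of $H'$ over $\{u\in\mathcal D:u_{S'}=z\}$. Overwriting the $S'$-coordinates of a maximizer in (3.3) moves it by $O(b\sqrt K)=o(1)$. So this maximum is at least $\lambda-o(1)$. By (3.2), every maximizer lies within $o(1)$ of $u_\circ$, and it is unique by concavity. These conclusions hold w.h.p. for all $S'$ and $z$ at once.

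Let $u$ and $u'$ be the maximizers for $z$ and $z'$. Their first-order optimality conditions give
$$\sum_{j\notin S'}(\partial_jH'(u)-\partial_jH'(u'))(u_j-u_j')\ge0.$$
Strong concavity then yields
$$\sum_{j\in S'}(\partial_jH'(u)-\partial_jH'(u'))(z_j-z_j')\le-\kappa\|u-u'\|^2.$$
Since the gradient is Lipschitz, there is a constant $C_1$ with the following two properties. First, $\|u-u'\|\le C_1\|z-z'\|$. Second, if $z$ and $z'$ differ only at $j$, then
$$\frac{\partial_jH'(u)-\partial_jH'(u')}{z_j-z_j'}\in[-C_1,-\kappa].$$
We may assume $\kappa\le1\le C_1$.

For $z\in[-b,b]^S$, let $U(z)$ be the maximizer with $u_S=z$. For any coordinate $j$, let $U^{[j]}(z)$ be the maximizer with $u_j=0$ and $u_l=z_l$ for $l\in S\setminus\{j\}$. Put $h_j(z)=\partial_jH'(U^{[j]}(z))$. Both points are maximizers for $S'=S\cup\{j\}$, with frozen values that differ only at $j$. Therefore
$$\partial_jH'(U(z))=h_j(z)-\kappa_j(z)U_j(z),\qquad\kappa_j(z)\in[\kappa,C_1]. \tag{E.3}$$

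### E.3 A uniform leave-one-out bound

We claim that w.h.p.
$$|h_j(z)|\le b_0\qquad\text{for all }j\in[N]\text{ and all }z\in[-b,b]^S. \tag{E.4}$$

Fix $j$, in mode $i$. The restriction of $H'$ to $\{u_j=0\}$ does not involve the slice $(W_{jJ}')_J$. Let $\Omega_j$ be the event that $U^{[j]}(z)$ is unique for every $z$ and is $C_1$-Lipschitz in $z$. This event and this map depend only on $\mathcal E$ and on the entries of $W'$ outside the slice. By Appendix E.2, w.h.p. all the $\Omega_j$ hold. Condition on the entries outside the slice, and suppose that $\Omega_j$ holds.

Let $a(z)$ be the tensor product of the blocks of $U^{[j]}(z)$ other than the $i$th. Then
$$\|a(z)\|_2\le C,\qquad\|a(z)\|_\infty\le b^{d-1},\qquad\|a(z)-a(z')\|_2\le C\|z-z'\|.$$
At an on-target point with $u_j=0$, the penalties in (3.1) have zero $j$th derivative. Hence, on the event of Appendix E.2,
$$|h_j(z)|\le C|x_j|+N^{-1/2}\Big|\sum_JW_{jJ}'a_J(z)\Big|.$$
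The mean $\mu$ contributes at most $C|\mu|N^{(d-1)/2}=o(1)$ to the sum, so we may center the entries. Each of the following three estimates has conditional failure probability $O(N^{-2})$.

*The value at $z=0$.* Since $Mb^{d-1}=N^{-\eta+2\zeta(d-1)}$, (T4) bounds the centered sum at $z=0$ by $C\sqrt{\log N}$.

*Increments from small entries.* Split the entries at the level $y=(N^{d-1}/K)^{1/\alpha}$, and center both parts. Take an $N^{-2d}$-net of $[-b,b]^S$ with $e^{O(K\log N)}$ points; the error made in passing to the net is $o(1)$. We have $\|a(z)-a(0)\|_2\le Cb\sqrt K$. By (T4) and a union bound, the small entries contribute at most
$$C\log N\,(bK+yKb^{d-1})$$
to the increment from $0$ to $z$, uniformly over the net.

*Increments from large entries.* By (T4),
$$\sum_J|W_{jJ}'|\mathbf 1_{|W_{jJ}'|>y}\le C(N^{d-1}y^{1-\alpha}+M\log N)=C(yK+M\log N).$$
The mean of the left side is at most $CyK$. So the large entries contribute at most $Cb^{d-1}(yK+M\log N)$, for every $z$.

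Finally,
$$bK=N^{1/\alpha-1/2+2\zeta},\qquad yKb^{d-1}=N^{-(\theta-1+1/\alpha)/\alpha+2\zeta(d-1)}.$$
By (E.1), both exponents are negative for small $\zeta$, so the increments are $o(1)$. Since the spike is delocalized, $|h_j(z)|\le N^{-1/2+o(1)}\le b_0$. A union bound over $j$ proves (E.4).

Now let $j\notin S$. If $U_j(z)=b$, optimality requires $\partial_jH'(U(z))\ge0$. But (E.3) and (E.4) give $\partial_jH'(U(z))\le b_0-\kappa b<0$. The value $-b$ is excluded in the same way. The constraints on the free coordinates are thus inactive, and by (E.2),
$$\partial_jH_T(U(z))=0\qquad(j\notin S,\ z\in[-b,b]^S). \tag{E.5}$$

If $\alpha>2d/(d-1)$, then $\theta>1$, and for small $\eta$ the set $\mathcal E$ is empty w.h.p. In that case $U$ is an on-target critical point of $H_T=H'$ with Hessian $\preceq-\kappa$. Lemma 3.1 proves part (b). The same argument proves part (a) when $S$ is empty.

### E.4 Solving for the frozen coordinates

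It remains to find a zero of the continuous map $F(z)=-(\partial_jH_T(U(z)))_{j\in S}$. For $j\in I\in\mathcal E$, (E.2) and (E.3) give
$$F_j(z)=\kappa_j(z)z_j-h_j(z)-L_I\prod_{l\in I\setminus\{j\}}z_l.$$
Define
$$F_j^0(z)=z_j-L_I\prod_{l\in I\setminus\{j\}}z_l,\qquad F^t=tF+(1-t)F^0\quad(0\le t\le1).$$

**Step 1: Large zeros occur at only one scale.** Put $R_0=2b_0/\kappa$. Suppose that $F^t(z)=0$, and that $R=\max_{j\in I}|z_j|\ge R_0$ for some $I\in\mathcal E$. Let $P=L_I\prod_{j\in I}z_j$. Multiplying the $j$th equation by $z_j$ gives
$$P=\kappa_j^tz_j^2-th_jz_j\quad(j\in I),\qquad\kappa_j^t=t\kappa_j+1-t\in[\kappa,C_1].$$
At a coordinate of largest modulus, this yields $\kappa R^2/2\le P\le2C_1R^2$. At any $j\in I$, it yields $P\le2C_1R|z_j|$, and so $|z_j|\ge\kappa R/(4C_1)$. Since $P=|L_I|\prod_{j\in I}|z_j|$, we obtain
$$C_2^{-1}\le|L_I|R^{d-2}\le C_2,\qquad C_2=2C_1(4C_1/\kappa)^d. \tag{E.6}$$

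**Step 2: A domain with no boundary zeros.** Set $R_I=R_0$ if $|L_I|R_0^{d-2}<C_2^{-1}$, and $R_I=2C_2^2R_0$ otherwise. In the second case $|L_I|R_I^{d-2}\ge2C_2$, because $d\ge3$. So (E.6) fails at $R=R_I$ in both cases.

For large $N$, every $R_I$ is at most $b$. The homotopy $F^t$ is therefore defined on the closure of
$$\mathcal O=\prod_{I\in\mathcal E}(-R_I,R_I)^I,$$
and has no zero on its boundary. By homotopy invariance of the Brouwer degree, $\deg(F,\mathcal O,0)=\deg(F^0,\mathcal O,0)$.

**Step 3: The degree.** The map $F^0$ acts separately on the disjoint blocks $I$, so its degree is the product of the block degrees.

On one block, a zero satisfies $z_j^2=L_I\prod_{l\in I}z_l$ for all $j\in I$. The origin is a zero, with Jacobian determinant $1$. If $L_I\ne0$, there are exactly $2^{d-1}$ other zeros, given by $|z_j|=|L_I|^{-1/(d-2)}$ and $L_I\prod_lz_l>0$. At each of them, the Jacobian is conjugate by a diagonal sign matrix to $2\,\mathrm{Id}-\mathbf 1\mathbf 1^\top$. Its determinant is $2^{d-1}(2-d)<0$.

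For the first choice of $R_I$, only the origin lies in the cube, and the block degree is $1$. For the second choice, all the zeros lie in the cube, and the block degree is $1-2^{d-1}$. The product is nonzero, so $F$ has a zero $z\in\mathcal O$.

By (E.5), $U(z)$ is a critical point of $H_T$, and by Appendix E.2 it is on target. Lemma 3.1 turns it into an exact stationary point of $T$ satisfying (4.2). This proves part (a). ∎
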